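\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\one{\mathbf{1}}
\def\cum{\mathsf{c}}
\def\Poin{\mathrm{P}}
\def\eps{\varepsilon}
\def\indep{\perp\!\!\!\perp}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\dcov}{dcov}

\title{\Large\bf From Estimation to Testing Lower Bounds:\\
A Sharp Packing Threshold for Root-$n$ Conditional Independence Testing with Unknown Transport Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known transport maps turn conditional independence into unconditional independence, for which dependence of size $n^{-1/2}$ can be detected. We ask how hard the two maps may be to learn before every test loses this rate. Suppose that Fano-type packings of small uniform diameter limit the two learning rates to $n^{-\kappa_1}$ and $n^{-\kappa_2}$, and that one packing can be placed on any non-negligible set of covariate values. The conditional densities are bounded above and below, and the covariate density is known only to lie in $[1/2,3/2]$. We prove that root-$n$ detection is impossible whenever $\kappa_1+\kappa_2-3\kappa_1\kappa_2<1/4$. For every other pair in $(0,1/2)^2$, it is possible in some such model. The threshold known for H\"older classes therefore follows from packings alone, without smoothness, convexity or symmetry. For binary variables whose regression functions lie in a common class bounded by $1/3$, no packing assumption is needed: a root-$n$ test forces the class to be learnable at rate $n^{-1/6+o(1)}$. The proofs use a general fact: every large finite subset of a Hilbert ball carries a prior that has no large atom and satisfies a Poincar\'e-type inequality.
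\end{abstract}

\section{Introduction}

Consider $n$ independent observations of random vectors $X$, $Y$ and $Z$, of dimensions $d_x$, $d_y$ and $d_z$, and the hypotheses
\begin{align*}
H_0:\ X\indep Y\mid Z,\qquad H_1:\ X\not\indep Y\mid Z.
\end{align*}

\citet{he} proposed to make this problem unconditional. If invertible maps carry the conditional laws of $X$ and $Y$ to fixed reference laws, with images $\xi$ and $\eta$, then $H_0$ holds exactly when $\xi\indep(\eta,Z)$. In practice the maps must be learned. That paper summarizes the learning step by two error rates, $n^{-\kappa_1}$ and $n^{-\kappa_2}$, and pays for it by testing on only $o(n^{\kappa_1+\kappa_2})$ held-out observations. Does a price of this kind belong to one method or to the problem? That is, for which $(\kappa_1,\kappa_2)$ can a test detect dependence of size $n^{-1/2}$, as it could if the maps were known?

Some restriction on the model is unavoidable \citep{shah,boeken,sutherland}. Doubly robust tests attain the root-$n$ rate when $\kappa_1+\kappa_2>1/2$ in suitable norms \citep{shah,shi,zhang}. In estimating the expected conditional covariance, the product of the two errors cannot be improved when nothing else is known about the fitted functions \citep{bkw}, and \citet{gu} give lower bounds for the worst function class within given error budgets. Such results show that \emph{some} model with the given rates is hard. They leave open whether the model at hand has a structure that a better test could exploit.

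Structure can help. For H\"older classes of orders $\beta_1$ and $\beta_2$, root-$n$ inference on the expected conditional covariance is possible when $\beta_1+\beta_2>d_z/2$, which is weaker than the product condition \citep{robins08,newey,mcclean}. It is impossible when $\beta_1+\beta_2<d_z/2$ \citep{robins09}. That lower bound, like those of \citet{neykov} for testing, places independent random signs on disjoint cells shared by the two classes. A general pair of classes offers no such cells. Fano's method handles general classes in estimation \citep{yang}, but we know of no counterpart for the present problem. The closest result is that of \citet{jia}, who bound the cost of goodness-of-fit testing below by that of estimation, for orthosymmetric convex sets in the Gaussian sequence model.

This paper supplies such a counterpart. The main results are the following.

\begin{enumerate}
\item \textit{A testing lower bound from packings.}
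Suppose that the two classes contain $e^H$ members each, within uniform distances $\delta_1$ and $\delta_2$, whose differences have these sizes on overlapping sets. If the covariate density is unknown, then detecting dependence of order $\delta_1\delta_2$ requires about $\min\{H^{1-o(1)},\sqrt H/(\delta_1\delta_2)\}$ observations (Theorem~\ref{thm:finite}).

\item \textit{A sharp threshold for the learning rates.}
Under the packing conditions of Definition~\ref{def:hard}, and with an unknown covariate density, root-$n$ detection requires
\begin{align}\label{eq:threshold}
\kappa_1+\kappa_2-3\kappa_1\kappa_2\ \ge\ 1/4
\end{align}
in \emph{every} model (Theorem~\ref{thm:rates}). Each pair satisfying \eqref{eq:threshold} admits root-$n$ detection in some model (Theorem~\ref{thm:sharp}). Equal exponents must thus be at least $1/6$.

\item \textit{An arbitrary common class.}
For binary variables with regression functions in one class bounded by $1/3$, any polynomial testing rate implies a learning rate for that class. This holds even for a known covariate law, and the exponent is optimal (Theorem~\ref{thm:common}).
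\end{enumerate}

For H\"older classes, \eqref{eq:threshold} reads $\beta_1+\beta_2\ge d_z/2$, and our exponents are those of \citet{robins09}. What is new is that no other structure with comparable packings can do better.

Section~\ref{sec:basic} sets up the problem, Section~\ref{sec:main} states the results, and Section~\ref{sec:method} presents the method. Section~\ref{sec:conclusion} concludes, and the Appendix contains the proofs.

\emph{Notation.}
Inequalities between vectors are coordinatewise, $|A|$ is Lebesgue measure, and $\Phi$ is the standard normal distribution function. We write $\nabla^kF$ for the full tensor of $k$th derivatives of $F$. Norms of tensors are Hilbert--Schmidt norms. The constants $c,C>0$ may change from line to line, and $C_K$ depends only on $K$.

\section{Basic Formulation}\label{sec:basic}

We first define the testing problem and then say what it means for a transport map to be hard to learn.

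\subsection{The Model and Dependence Measures}

Let $X$, $Y$ and $Z$ take values in unit cubes, and fix $B\ge2$. Let $\F$ and $\G$ be classes of conditional densities $p(x\mid z)$ and $q(y\mid z)$ with values in $[1/B,B]$. Their conditional distribution functions are $F_p$ and $G_q$. The model consists of all laws $P$ under which $X\mid Z$ has a density in $\F$, $Y\mid Z$ has a density in $\G$, and $Z$ has a density with values in $[1/2,3/2]$. The dependence between $X$ and $Y$ is unrestricted.

We measure conditional dependence by
\begin{align*}
D(P)=\sup_{x,y,z}|D_P(x,y,z)|,\qquad
D_P(x,y,z)=\E\big[\cov\{\one(X\le x),\one(Y\le y)\mid Z\}\one(Z\le z)\big].
\end{align*}
It vanishes exactly under $H_0$. If the transport map of $X$ is known, its inverse produces a copy $X'$ of $X$ that is independent of $(X,Y)$ given $Z$. Then $D_P$ is the difference between the distribution functions of $(X,Y,Z)$ and $(X',Y,Z)$, so it can be estimated uniformly at rate $n^{-1/2}$.

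For scalar $X$ and $Y$, the increasing transports to the normal law are $\xi=\Phi^{-1}\{F_p(X\mid Z)\}$ and $\eta=\Phi^{-1}\{G_q(Y\mid Z)\}$. In that case we also consider the distance covariance $D^\dagger(P)=\dcov(\xi,\eta)$.

For a functional $T$, the minimax testing risk at separation $\Delta$ is
\begin{align*}
R_n(T,\Delta)=\inf_\phi\Big\{\sup_{P\in H_0}\E_P\phi+\sup_{P:\,T(P)\ge\Delta}\E_P(1-\phi)\Big\}.
\end{align*}
Here $\phi$ ranges over all randomized tests based on $n$ observations. Both suprema are over the model, and an empty supremum is zero. A risk of one means that no test improves on guessing.

\subsection{Hard Classes of Transport Maps}

For a set $A$ of covariate values, let
\begin{align*}
d_A(p,p')^2=\int_A\int\{F_p(x\mid z)-F_{p'}(x\mid z)\}^2\,dx\,dz,
\end{align*}
and write $d_*$ when $A$ is the whole cube. For scalar $X$, this is the $L^2$ distance between the transport maps to the uniform law. In any dimension, it compares the laws that two maps generate.

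\begin{Definition}[Hard class]\label{def:hard}
Let $\kappa\in(0,1/2)$ and $s=\kappa/(1-2\kappa)$. The class $\F$ is \emph{$\kappa$-hard} if, for every $\eps>0$ and all large $H$, it has a finite subfamily of size at least $e^H$ whose distinct members satisfy
\begin{align}\label{eq:hard}
\|p-p'\|_\infty\le H^{-s+\eps},\qquad d_*(p,p')\ge H^{-s-\eps}.
\end{align}
It is \emph{$\kappa$-hard everywhere} if for every $\eps>0$ there is an $\eps'>0$ such that, for all large $H$ and every $A$ with $|A|\ge H^{-\eps'}$, such a subfamily exists with $d_A$ in place of $d_*$.
\end{Definition}

Condition \eqref{eq:hard} is the usual way to prove that a learning rate cannot be improved. By Fano's inequality, it rules out estimation in $d_*$ at any rate $n^{-\kappa'}$ with $\kappa'>\kappa$ \citep[Chapter~2]{tsybakov}.

\begin{Example}
Suppose that the log covering numbers of $\F$ at radius $\delta$ are $\delta^{-1/s+o(1)}$ in both $\|\cdot\|_\infty$ and $d_*$. Distribute a $d_*$-packing of size $e^{2H}$ among $e^H$ uniform balls that cover $\F$. One ball receives $e^H$ members, so $\F$ is $\kappa$-hard. Here $n^{-\kappa+o(1)}$ is the minimax learning rate \citep{yang}.
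\end{Example}

\begin{Example}\label{ex:holder}
Let $p(x\mid z)=1+f(z)(2x_1-1)$, where $f$ depends on $d$ specified coordinates of $z$ and has $\beta$-H\"older norm at most $1/2$. This class, and every class containing it, is $\kappa$-hard everywhere with $\kappa=\beta/(2\beta+d)$. See Appendix~\ref{app:sharp}.
\end{Example}

\section{Main Results}\label{sec:main}

\subsection{A Finite-Sample Lower Bound}

Let $\F_0\subset\F$ and $\G_0\subset\G$ be finite families, each with at least $e^H$ members. Suppose that for some conditional densities $p_0,q_0$ and some $\delta_1,\delta_2\in(0,1/4]$,
\begin{align}\label{eq:radius}
|p/p_0-1|\le\delta_1\quad(p\in\F_0),\qquad |q/q_0-1|\le\delta_2\quad(q\in\G_0).
\end{align}
For functions $a(x,z)$ and $b(y,z)$ with values in $[-1,1]$, put
\begin{align*}
a_p(z)=\int a\,p\,dx,\qquad b_q(z)=\int b\,q\,dy,\qquad
\Gamma(P)=\E\big[\cov\{a(X,Z),b(Y,Z)\mid Z\}\big].
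\end{align*}

\begin{Theorem}\label{thm:finite}
Assume \eqref{eq:radius}, with $H\ge3$. Suppose that, for some $\omega>0$,
\begin{align}\label{eq:overlap}
\int(a_p-a_{p'})^2(b_q-b_{q'})^2\,dz\ge\omega\,\delta_1^2\delta_2^2
\end{align}
for all $p\ne p'$ in $\F_0$ and $q\ne q'$ in $\G_0$. Then, for all integers $n,K\ge1$,
\begin{align*}
R_n\Big(\Gamma,\frac{\omega\delta_1\delta_2}{256}\Big)\ \ge\
1-C_K\Big\{\frac{n\delta_1\delta_2}{\sqrt H}+\sqrt n\Big(\frac nH\Big)^K+\frac1{\omega^2H}\Big\}.
\end{align*}
\end{Theorem}

Condition \eqref{eq:overlap} asks only that the two families vary at the same covariate values. Their variations may be orthogonal. Since an estimator of $\Gamma$ yields a test, the theorem also gives a lower bound for estimating the expected conditional covariance.

\subsection{The Threshold for Root-$n$ Detection}

\begin{Theorem}\label{thm:rates}
Let $\F$ be $\kappa_1$-hard and $\G$ be $\kappa_2$-hard, at least one of them everywhere. Suppose that $\kappa_1+\kappa_2-3\kappa_1\kappa_2<1/4$. Then
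\begin{align*}
\tau_*=\frac{2(\kappa_1+\kappa_2-4\kappa_1\kappa_2)}{1-4\kappa_1\kappa_2}<\frac12,
\end{align*}
and for every $\tau>\tau_*$, as $n\to\infty$:
\begin{enumerate}
\item $R_n(D,n^{-\tau})\to1$.
\item If $d_x=d_y=1$, then also $R_n(D^\dagger,n^{-\tau})\to1$.
\end{enumerate}
\end{Theorem}

In terms of detection rates, $n$ observations with unknown maps are therefore worth at most $n^{2\tau_*+o(1)}$ observations with known maps. This applies to all tests, whether or not they split the sample or estimate a map. No part of the threshold curve can be moved.

\begin{Theorem}\label{thm:sharp}
Let $\kappa_1,\kappa_2\in(0,1/2)$ satisfy \eqref{eq:threshold}. In any dimensions, there are classes $\F$ and $\G$ that are $\kappa_1$-hard and $\kappa_2$-hard everywhere, for which $R_n(D,tn^{-1/2})\le C/t$ for all $n$ and all $t>0$.
\end{Theorem}

An unrestricted $\G$ contains the classes of Example~\ref{ex:holder} for every $\beta$. Letting $\kappa_2\to0$ in Theorem~\ref{thm:rates} gives the following.

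\begin{Corollary}
Let $\F$ be $\kappa_1$-hard with $\kappa_1<1/4$, and let $\G$ contain all conditional densities with values in $[1/B,B]$. Then $R_n(D,n^{-\tau})\to1$ for every $\tau>2\kappa_1$.
\end{Corollary}

\begin{Remark}
Two hypotheses of Theorem~\ref{thm:rates} cannot be dropped. The first is the word ``everywhere''. Suppose that all members of $\F$ equal $p_0$ when $z_1>1/2$, and all members of $\G$ equal $q_0$ when $z_1\le1/2$. Centering the two indicators at $F_{p_0}$ and $G_{q_0}$ then gives an unbiased estimator of $D_P$. The second is that the covariate density is unknown. If $Z$ is known to be uniform on $[0,1]^2$, $p$ depends only on $z_1$, and $q$ only on $z_2$, then
\[
D_P(x,y,z)=P(X\le x,Y\le y,Z\le z)-P(X\le x,Z_1\le z_1)\,P(Y\le y,Z_2\le z_2).
\]
In both cases root-$n$ detection is possible for all $\kappa_1$ and $\kappa_2$.
\end{Remark}

\subsection{An Arbitrary Common Class}

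When both conditional laws come from one class, neither obstruction arises. For binary variables we obtain a statement with no packing assumption.

\begin{Theorem}\label{thm:common}
Let $X,Y\in\{-1,1\}$, let $Z$ have a known law $\mu$, and let $\E(X\mid Z)$ and $\E(Y\mid Z)$ belong to an arbitrary class $\mathcal R$ of functions with values in $[-1/3,1/3]$. Define $R_n$ over this model, with $\Gamma=\E\cov(X,Y\mid Z)$. Suppose that $R_n(\Gamma,C_0n^{-\tau})<1/4$ for some $\tau\in(0,1/2]$, some $C_0$, and all large $n$. Then:
\begin{enumerate}
\item The log covering number of $\mathcal R$ in $L^2(\mu)$ at radius $\delta$ is at most $\delta^{-4(1-\tau)/\tau-o(1)}$.
\item The regression functions can be estimated, uniformly over $\mathcal R$, with root mean squared error $n^{-\tau/(4-2\tau)+o(1)}$.
\end{enumerate}
Neither exponent can be improved for any $\tau\in(0,1/2]$.
\end{Theorem}

\section{Methodology}\label{sec:method}

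A testing lower bound needs two mixtures that are hard to tell apart. In the H\"older case, independent coordinates make the mixtures computable. We replace independence by the following inequality.

\begin{Definition}[Poincar\'e property]
A finitely supported random vector $L$ in a Hilbert space has property $\Poin(N)$ if, for every polynomial $F$ in finitely many orthonormal coordinates,
\begin{align*}
\var F(L)\le\sum_{k\ge1}\frac{\E\|\nabla^kF(L)\|^2}{k!\,N^k}.
\end{align*}
\end{Definition}

Summing over coordinates extends the inequality to vector-valued $F$. The first lemma shows that the property costs no structural assumption.

\begin{Lemma}[Existence of a prior]\label{lem:prior}
\leavevmode
\begin{enumerate}
\item Let $(V_\theta)_{\theta\in\Theta}$ be a finite family in the unit ball of a Hilbert space, with at least $e^H$ indices and $H\ge3$. There is a prior $\pi$ on $\Theta$, with all atoms at most $1/2$, under which $V_\theta$ has property $\Poin(H/4)$.
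\item Let $\theta_1,\dots,\theta_m$ be independent and finitely supported, and let each $V_j(\theta_j)$ have property $\Poin(N)$. Suppose that, whenever all indices but $\theta_j$ are fixed, $L(\theta_1,\dots,\theta_m)$ is an affine function of $V_j(\theta_j)$ whose linear part has norm at most $\ell$. Then $L$ has property $\Poin(N/(m\ell^2))$.
\end{enumerate}
\end{Lemma}

The proof uses the description of maximal correlation through second derivatives of entropies in \citet{agkn}. The idea of spending entropy to weaken correlations is related to the measure decompositions of \citet{eldan} and \citet{elalaoui}, which control covariances. Property $\Poin(N)$ controls cumulants of every order.

\begin{Lemma}[Cumulant expansion]\label{lem:cumulant}
Let $(U,L)$ be a finitely supported pair of Euclidean vectors. Suppose that $\|U\|\le2$ and that $L$ has property $\Poin(N)$. Let $\cum_k$ be the joint cumulant tensor of $U$ and $k$ copies of $L$. Then
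\begin{align}\label{eq:cumbound}
\|\cum_k\|\le2\,k!\,(2/N)^{k/2}.
\end{align}
Moreover, for every polynomial map $F$ into the space of $U$ and every $J\ge1$,
\begin{align}\label{eq:cumexp}
\Big|\E\langle U,F(L)\rangle-\sum_{k<J}\frac{\langle\cum_k,\E\nabla^kF(L)\rangle}{k!}\Big|^2
\le2^{J+2}\sum_{k\ge J}\frac{\E\|\nabla^kF(L)\|^2}{(k-J)!\,N^k}.
\end{align}
\end{Lemma}

The ingredients are classical: the cumulant identity \citep{barbour}, Appell polynomials \citep{avram}, and iteration of a Poincar\'e inequality \citep{gotze}. \citet{schramm} use cumulants to bound the performance of low-degree estimators. Here the remainder bound \eqref{eq:cumexp} lets us treat all tests.

\begin{Lemma}[Comparison of mixtures]\label{lem:compare}
Let $P_0$ be a probability measure, and let $(e,u,v)$ be a finitely supported random triple in $L^2(P_0)$ with $\int e\,dP_0=1$, $\int u\,dP_0=\int v\,dP_0=0$ and $\|u\|\le2$. Let $0<\delta_1\le\delta_2\le1$, and suppose that:
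\begin{enumerate}
\item[(a)] $(e,u,v)$ and $(e,-u,-v)$ have the same law;
\item[(b)] $e+t_1u+t_2v$ has property $\Poin(N)$ for all $t_1,t_2\in[-1,1]$;
\item[(c)] the densities $\lambda_\pm=e\pm\delta_1u+\delta_2v$ are at least $1/5$.
\end{enumerate}
Then, for every test $\phi$ based on $n$ observations and every integer $K\ge1$,
\begin{align*}
\big|\E\{\E_{\lambda_+}\phi-\E_{\lambda_-}\phi\}\big|
\le C_K\Big\{\frac{n\delta_1\delta_2}{\sqrt N}+\sqrt n\Big(\frac nN\Big)^K\Big\}.
\end{align*}
\end{Lemma}

To apply the lemma, we draw two members from each packing. Exchanging the two draws gives the symmetry (a), even though the classes have none. We then tilt the covariate density toward the points at which the two differences have the same sign. This confounds $X$ and $Y$ even when the classes vary in orthogonal directions. The tilt has constant size, so it matters that the lemma puts no smallness condition on $e-1$.

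\section{Conclusion}\label{sec:conclusion}

Packings that make transport maps hard to learn also make conditional independence hard to test. Under Definition~\ref{def:hard}, with one class hard everywhere and an unknown covariate density, \eqref{eq:threshold} describes exactly the exponents at which some model keeps the rate available with known maps.

Three limitations remain. Condition \eqref{eq:threshold} is necessary in every such model, but we do not claim that it is sufficient in every one. Below the threshold, we do not claim that $\tau_*$ is attainable when the covariate density is unknown. Finally, Definition~\ref{def:hard} asks for more than a slow minimax learning rate, because the packings must have small diameter in the uniform norm.

\appendix
\bigskip
\begin{center}\textbf{\Large APPENDIX}\end{center}

\section{Proofs of the Lemmas}

\subsection{Proof of Lemma~\ref{lem:prior}}

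\begin{proof}
\emph{Step 1. Choose the prior.}
We work in the span of the $V_\theta$, since restricting a polynomial to this span does not increase the norms of its derivatives. Put $N=H/4$ and $O=V_\theta+N^{-1/2}W$, where $\theta\sim\pi$ and $W$ is an independent standard normal vector. Let $S(\pi)$ be the Shannon entropy of $\pi$, and let $I(\pi)$ be the mutual information between $\theta$ and $O$. Comparison with the law of $N^{-1/2}W$ gives $0\le I(\pi)\le N/2$.

Choose $\pi$ to maximize the continuous function $S-2I$ over the simplex. Let $H'\ge H$ be the logarithm of the number of indices. Comparison with the uniform prior gives $S(\pi)\ge H'-N\ge3H'/4$. Also $S(\pi)\le\log2+(1-\max_\theta\pi_\theta)H'$. Hence $\max_\theta\pi_\theta\le1/4+(\log2)/3<1/2$.

\emph{Step 2. Use optimality.}
Let $h(\theta)$ have mean zero, and put $\bar h=\E(h\mid O)$, which is bounded. For small $|t|$, $(1+th)\pi$ is a prior, and it multiplies the density of $O$ by $1+t\bar h$. The information $I$ is the differential entropy of $O$ minus a constant. The second derivatives of $S$ and $I$ at $t=0$ are therefore $-\E h^2$ and $-\E\bar h^2$. Maximality gives $\E\bar h^2\le\E h^2/2$.

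For a square integrable statistic $T(O)$, take $h=\E(T\mid\theta)-\E T$. Then
\[
\E h^2=\cov(\bar h,T)\le(\E h^2\cdot\var T/2)^{1/2}.
\]
Thus $2\E h^2\le\var T=\E h^2+\E\var(T\mid\theta)$, that is,
\begin{align}\label{eq:gap}
\var\E(T\mid\theta)\le\E\var(T\mid\theta).
\end{align}

\emph{Step 3. Pass to polynomials.}
Gaussian convolution preserves the leading terms of a polynomial, so it is a bijection on polynomials. Given $F$, choose a polynomial $T$ with $\E T(v+N^{-1/2}W)=F(v)$ for all $v$. The Hermite expansion gives
\[
\var(T\mid\theta)=\sum_{k\ge1}\frac{\|\E\{\nabla^kT(O)\mid\theta\}\|^2}{k!\,N^k}
=\sum_{k\ge1}\frac{\|\nabla^kF(V_\theta)\|^2}{k!\,N^k}.
\]
Together with \eqref{eq:gap}, this proves part 1.

\emph{Step 4. Prove part 2.}
By the Efron--Stein inequality, $\var F(L)$ is at most the sum over $j$ of the expected variances in $\theta_j$ alone. Composition with an affine map whose linear part has norm at most $\ell$ multiplies the norm of a $k$th derivative by at most $\ell^k$. Hence
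\[
\var F(L)\le m\sum_{k\ge1}\frac{\ell^{2k}\,\E\|\nabla^kF(L)\|^2}{k!\,N^k},
\]
and $m\le m^k$ finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cumulant}}

\begin{proof}
\emph{Step 1. Iterate the inequality.}
Let $Q$ be a polynomial map with $\E\nabla^jQ(L)=0$ for $0\le j<J$. Put
\[
\alpha_k=N^{-k}\E\|\nabla^kQ(L)\|^2,\qquad S_j=\sum_{k\ge j}\frac{\alpha_k}{(k-j)!}.
\]
For $j<J$, property $\Poin(N)$ applied to $\nabla^jQ$ gives $\alpha_j\le\sum_{k>j}\alpha_k/(k-j)!$. This sum is at most $S_{j+1}$, so $S_j\le2S_{j+1}$. Consequently
\begin{align}\label{eq:iterate}
\E\|Q(L)\|^2\le2^J\sum_{k\ge J}\frac{\E\|\nabla^kQ(L)\|^2}{(k-J)!\,N^k}.
\end{align}

\emph{Step 2. Record two algebraic facts.}
For $t$ near zero, the cumulants satisfy
\[
\E\big(Ue^{\langle t,L\rangle}\big)=\E e^{\langle t,L\rangle}\sum_{k\ge0}\frac{\cum_k[t,\dots,t]}{k!}.
\]
Compare terms of equal degree in $t$. Since powers of linear forms span the polynomials, every polynomial map $Q$ satisfies
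\begin{align}\label{eq:identity}
\E\langle U,Q(L)\rangle=\sum_{k\ge0}\frac{\langle\cum_k,\E\nabla^kQ(L)\rangle}{k!}.
\end{align}
Next, let $h_0,\dots,h_k$ be vector-valued symmetric tensors of orders $0,\dots,k$. There is a polynomial map $Q$ of degree at most $k$ with $\E\nabla^jQ(L)=h_j$ for all $j\le k$. Indeed, these equations are triangular and can be solved from degree $k$ downward.

\emph{Step 3. Conclude.}
The bound \eqref{eq:cumbound} is clear for $k=0$. For $k\ge1$, take $h_k=\cum_k$ and $h_j=0$ for $j<k$. Then \eqref{eq:identity} and \eqref{eq:iterate} give
\[
\|\cum_k\|^2/k!=\E\langle U,Q(L)\rangle\le2\,(2/N)^{k/2}\|\cum_k\|,
\]
which is \eqref{eq:cumbound}. For \eqref{eq:cumexp}, take $Q$ of degree less than $J$ with $h_j=\E\nabla^jF(L)$ for $j<J$. By \eqref{eq:identity}, the difference on the left of \eqref{eq:cumexp} is $\E\langle U,(F-Q)(L)\rangle$. Now apply the Cauchy--Schwarz inequality, and apply \eqref{eq:iterate} to $F-Q$.
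\end{proof}

\subsection{Proof of Lemma~\ref{lem:compare}}

\begin{proof}
We may assume that $\phi$ is symmetric. We may also assume $n\le N/10$, since otherwise the bound is trivial for large $C_K$. Let $\mathbb V$ be the finite-dimensional span of all values of $e-1$, $u$ and $v$. Its members have integral zero. Define a polynomial on $\mathbb V$ by
\[
\Psi(L)=\int\phi(o_1,\dots,o_n)\prod_{i=1}^n\{1+L(o_i)\}\,dP_0^n.
\]

\emph{Step 1. Bound the derivatives of $\Psi$.}
Suppose that $\lambda=1+L\ge1/5$, and let $1\le k\le n$. For a symmetric $h\in\mathbb V^{\otimes k}$, we have $\langle\nabla^k\Psi(L),h\rangle=\E_\lambda(\phi\,T_h)$, where
\[
T_h=\sum_{i_1,\dots,i_k\text{ distinct}}\frac{h(O_{i_1},\dots,O_{i_k})}{\lambda(O_{i_1})\cdots\lambda(O_{i_k})}.
\]
The function $h$ integrates to zero in each argument, so terms with different index sets are orthogonal. Hence $\E_\lambda T_h^2\le\binom nk(k!)^25^k\|h\|^2$, and
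\begin{align}\label{eq:derivative}
\|\nabla^k\Psi(L)\|^2\le k!\,(5n)^k.
\end{align}
For $k>n$ the derivative vanishes.

\emph{Step 2. Gain a factor $\delta_2$ in the cumulants.}
Fix $t\in[-\delta_1,\delta_1]$. For $\zeta\in[-1,1]$, let $\cum_k(\zeta)$ be the joint cumulant of $u$ and $k$ copies of
\[
e-1+\zeta\{(t/\delta_2)u+v\}.
\]
Since $|t|\le\delta_2$, assumption (b) and \eqref{eq:cumbound} give $\|\cum_k(\zeta)\|\le2k!(2/N)^{k/2}$. This step needs no positivity of densities. By multilinearity, $\cum_k(\zeta)$ is a polynomial in $\zeta$ of degree at most $k$. By (a), $\E(u\mid e)=0$, so $\cum_k(0)=0$.

Markov's polynomial inequality states that $\sup_{[-1,1]}|g'|\le k^2\sup_{[-1,1]}|g|$ when $g$ has degree at most $k$. Applying it to each linear functional of $\cum_k$ gives
\begin{align}\label{eq:gain}
\|\cum_k(\delta_2)\|\le2k^2\,k!\,\delta_2\,(2/N)^{k/2},\qquad k\ge0.
\end{align}

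\emph{Step 3. Interpolate.}
Let $L_t=e-1+tu+\delta_2v$, which is the vector of Step 2 at $\zeta=\delta_2$. The function $1+L_t$ is a convex combination of $\lambda_+$ and $\lambda_-$, so \eqref{eq:derivative} holds at $L_t$. We have $\frac{d}{dt}\E\Psi(L_t)=\E\langle u,\nabla\Psi(L_t)\rangle$. Apply \eqref{eq:cumexp} with $F=\nabla\Psi$ and $J=2K$.

By \eqref{eq:derivative} and \eqref{eq:gain}, the terms with $k<J$ contribute at most
\[
\sum_{k=1}^{J-1}2k^2\delta_2(2/N)^{k/2}\{(k+1)!\,(5n)^{k+1}\}^{1/2}\le C_K\,\frac{n\delta_2}{\sqrt N}.
\]
Since $5n/N\le1/2$, the square of the remainder is at most
\[
2^{J+2}\,5n\sum_{k\ge J}\frac{(k+1)!}{(k-J)!}\Big(\frac{5n}N\Big)^k\le C_K\,n\Big(\frac nN\Big)^{2K}.
\]
Integration over $t\in[-\delta_1,\delta_1]$ proves the lemma.
\end{proof}

\section{Proofs of the Main Results}

\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

\begin{proof}
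Assume that $\delta_1\le\delta_2$. Otherwise exchange the roles of $X$ and $Y$ from Step 2 onward. Let $P_0$ have density $p_0(x\mid z)q_0(y\mid z)$. In this proof $c$ and $C$ are absolute constants.

\emph{Step 1. Choose the priors.}
Put $\rho_p=(p/p_0-1)/\delta_1$ and $\sigma_q=(q/q_0-1)/\delta_2$. They are bounded by one and have conditional mean zero given $z$ under $P_0$. Define
\[
V_p=3^{-1/2}\big(\rho_p(x,z),\ \rho_p(x,z)\rho_p(x',z),\ \rho_p(x,z)\rho_p(x',z')\big).
\]
The three components lie in the $L^2$ spaces of the densities $p_0(x\mid z)$, $p_0(x\mid z)p_0(x'\mid z)$ and $p_0(x\mid z)p_0(x'\mid z')$. Thus $\|V_p\|\le1$. Lemma~\ref{lem:prior} gives a prior $\pi_1$ on $\F_0$, and in the same way a prior $\pi_2$ on $\G_0$. Neither prior depends on the other family or on $a$ and $b$.

Draw $p_1,p_2\sim\pi_1$ and $q_1,q_2\sim\pi_2$, all independently. Let
\[
f_p(z)=\int a\,\rho_p\,p_0\,dx,\qquad g_q(z)=\int b\,\sigma_q\,q_0\,dy.
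\]
A bar denotes a half-sum and a dot denotes a half-difference, as in $\bar\rho=(\rho_{p_1}+\rho_{p_2})/2$ and $\dot\rho=(\rho_{p_1}-\rho_{p_2})/2$. All these functions are bounded by one, and $\dot f=(a_{p_1}-a_{p_2})/(2\delta_1)$. Set
\[
M_1=\int\dot f\dot g\,dz,\qquad M_2=\int\dot f^2\dot g^2\,dz,\qquad
\bar\omega=\E M_2=\int\E\dot f^2\;\E\dot g^2\,dz\le1.
\]

\emph{Step 2. Construct the two hypotheses.}
The function $w=1+(\dot f\dot g-M_1)/4$ is a covariate density with values in $[1/2,3/2]$. Define
\begin{gather*}
e=w\{(1+\delta_1\bar\rho)(1+\delta_2\bar\sigma)+\delta_1\delta_2\dot\rho\dot\sigma\},\\
u=w\,\dot\rho\,(1+\delta_2\bar\sigma),\qquad v=w\,(1+\delta_1\bar\rho)\,\dot\sigma.
\end{gather*}
Their integrals are $1$, $0$ and $0$, and $|u|\le2$. Expanding $\lambda_\pm=e\pm\delta_1u+\delta_2v$ gives
\begin{align}\label{eq:laws}
\lambda_+p_0q_0=w\,p_1q_1,\qquad
\lambda_-p_0q_0=w\,\{p_2q_1+2\delta_1\delta_2\,\dot\rho\dot\sigma\,p_0q_0\}.
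\end{align}
Both $\lambda_+$ and $\lambda_-$ are at least $\frac12(\frac9{16}-\frac2{16})>\frac15$. The first law is in the model and satisfies $H_0$. The second has covariate density $w$ and conditional marginals $p_2$ and $q_1$, so it is also in the model. For the second law,
\begin{align}\label{eq:gamma}
\Gamma=2\delta_1\delta_2\int w\dot f\dot g\,dz=2\delta_1\delta_2\{M_1+(M_2-M_1^2)/4\}.
\end{align}
Exchanging $(p_1,q_1)$ with $(p_2,q_2)$ fixes $w$ and $e$ and changes the signs of $u$ and $v$. This verifies (a) and (c) of Lemma~\ref{lem:compare}.

\emph{Step 3. Verify the Poincar\'e property.}
Fix $p_2,q_1,q_2$ and $t_1,t_2\in[-1,1]$. Up to a term free of $p_1$, the function $e+t_1u+t_2v$ is a combination of
\[
\rho_{p_1},\qquad f_{p_1},\qquad f_{p_1}\rho_{p_1},\qquad
\int\dot gf_{p_1}\,dz,\qquad \rho_{p_1}\int\dot gf_{p_1}\,dz.
\]
The coefficients are functions that are bounded by $C$ and do not depend on $p_1$. Each of these five terms, and also $f_{p_1}^2$, is either a component of $\sqrt3\,V_{p_1}$ or a partial integral of a component against a function bounded by one. By Jensen's inequality, each is a linear image of $V_{p_1}$ under a map of norm at most $\sqrt3$.

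The same argument applies to the other three indices, and to $M_1$ and $M_2$. By part 2 of Lemma~\ref{lem:prior}, each of $e+t_1u+t_2v$, $M_1$ and $M_2$ has property $\Poin(cH)$. This verifies (b), and it gives $\var M_1,\var M_2\le C/H$.

\emph{Step 4. Bound the risk.}
Suppose that $\bar\omega>0$. Since $\E M_1=0$, Chebyshev's inequality shows that $|M_1|\le\bar\omega/32$ and $M_2\ge3\bar\omega/4$, except with probability $C/(\bar\omega^2H)$. On this event, \eqref{eq:gamma} gives $\Gamma\ge\bar\omega\delta_1\delta_2/4$. Let $\mathcal Q$ be the set of laws of the second form in \eqref{eq:laws} that satisfy this inequality. By Lemma~\ref{lem:compare}, every test obeys
\begin{align}\label{eq:refined}
\sup_{P\in H_0}\E_P\phi+\sup_{P\in\mathcal Q}\E_P(1-\phi)\ge
1-C_K\Big\{\frac{n\delta_1\delta_2}{\sqrt H}+\sqrt n\Big(\frac nH\Big)^K+\frac1{\bar\omega^2H}\Big\}.
\end{align}

So far we have not used \eqref{eq:overlap}. All atoms are at most $1/2$, so $p_1\ne p_2$ and $q_1\ne q_2$ with probability at least $1/4$. On that event \eqref{eq:overlap} gives $M_2\ge\omega/16$. Hence $\bar\omega\ge\omega/64$, and the theorem follows.
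\end{proof}

\subsection{Proof of Theorem~\ref{thm:rates}}

\begin{proof}
\emph{Step 1. Choose the exponents.}
Let $s_j=\kappa_j/(1-2\kappa_j)$ and $s=s_1+s_2$. The hypothesis is equivalent to $s<1/2$, and $\tau_*=2s/(2s+1)<1/2$. Given $\tau>\tau_*$, choose $h$ with $2/(2s+1)<h<\tau/s$, so that $h>1$. Put $H=n^h$. Choose $K$ with $K(h-1)>1/2$, and choose $\eps>0$ so small that
\begin{align}\label{eq:eps}
h(s+1/2-2\eps)>1,\qquad h(s+16\eps)<\tau,\qquad16\eps<\min(s_1,s_2).
\end{align}
Say that $\F$ is hard everywhere. Let $\eps'$ correspond to $\eps$ in Definition~\ref{def:hard}, and put $\eps_2=\min(\eps,\eps'/5)$. Throughout, $n$ is large.

\emph{Step 2. Make the packings overlap.}
Take $\G_0$ from Definition~\ref{def:hard} with parameter $\eps_2$, and let $q_0$ be one of its members. It satisfies \eqref{eq:radius} with $\delta_2=BH^{-s_2+\eps_2}$. Form $\pi_2$ as in Appendix~\ref{app:finite}, and consider the functions $b=\one(\cdot\le y)$. Two draws differ with probability at least $1/2$, so
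\[
\iint\E\dot g^2\,dz\,dy\ge\frac{H^{-4\eps_2}}{8B^2}=:2\alpha.
\]
Fix a $y$ with $\int\E\dot g^2\,dz\ge2\alpha$. Since $\dot g^2\le1$, the set $A=\{z:\E\dot g^2\ge\alpha\}$ has measure at least $\alpha\ge H^{-\eps'}$.

Now take $\F_0$ from Definition~\ref{def:hard}, separated in $d_A$, with $p_0\in\F_0$ and $\delta_1=BH^{-s_1+\eps}$. The same averaging gives a function $a=\one(\cdot\le x)$ with $\int_A\E\dot f^2\,dz\ge H^{-4\eps}/(8B^2)$. Therefore
\[
\bar\omega\ge cH^{-8\eps},\qquad H^{-s}\le\delta_1\delta_2\le B^2H^{-s+2\eps}.
\]
By \eqref{eq:eps} and the choice of $K$, the right side of \eqref{eq:refined} tends to one. Every law in $\mathcal Q$ has $D\ge\Gamma\ge cH^{-s-8\eps}\ge n^{-\tau}$. This proves part 1.

\emph{Step 3. Treat the distance covariance.}
Let $d_x=d_y=1$. Repeat Step 2 with
\[
a=\one\{F_{p_0}(x\mid z)\le t_1\},\qquad b=\one\{G_{q_0}(y\mid z)\le t_2\},
\]
averaging over $t_1,t_2\in(0,1)$. Each change of variables costs at most a factor $B$. We obtain a point $(t_1^*,t_2^*)$ for which $\bar\omega\ge cH^{-8\eps}$.

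Take a law in $\mathcal Q$, with conditional marginals $p$ and $q$. By \eqref{eq:laws},
\begin{align*}
\Lambda(t_1,t_2)&:=P\{\Phi(\xi)\le t_1,\Phi(\eta)\le t_2\}-t_1t_2\\
&=2\delta_1\delta_2\int w\,\dot\rho\dot\sigma\,\one(F_p\le t_1)\one(G_q\le t_2)\,dP_0.
\end{align*}
Since $p_0\le4p/3$ and $q_0\le4q/3$, this function is $C\delta_1\delta_2$-Lipschitz. Also $|F_p-F_{p_0}|\le\delta_1$ and $|G_q-G_{q_0}|\le\delta_2$, so
\[
|\Lambda(t_1^*,t_2^*)-\Gamma|\le C\delta_1\del\delta_2(\delta_1+\delta_2).
\]
By \eqref{eq:eps}, $\delta_1+\delta_2=o(\bar\omega)$. Thus $\Lambda\ge\bar\omega\delta_1\delta_2/16$ on a square of side $c\bar\omega$.

The identity $|x-x'|=\int\{\one(x\le t)-\one(x'\le t)\}^2dt$ and the bound $\Phi'\le1$ now give
\[
\dcov^2(\xi,\eta)=4\iint\Lambda\{\Phi(x),\Phi(y)\}^2\,dx\,dy\ge4\iint\Lambda^2\,dt_1dt_2
\ge c\,\bar\omega^4\delta_1^2\delta_2^2.
\]
Hence $D^\dagger\ge cH^{-s-16\eps}\ge n^{-\tau}$ on $\mathcal Q$, and \eqref{eq:refined} proves part 2.
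\end{proof}

\subsection{Proofs of Example~\ref{ex:holder} and Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{proof}[Proof of Example~\ref{ex:holder}]
Here $s=\beta/d$. Let $|A|=\alpha$, and divide the $d$ relevant coordinates into $k^d$ equal cells, where $k=\lceil(64H/\alpha)^{1/d}\rceil$. On each cell place a rescaled copy of $ck^{-\beta}\prod_{j\le d}\{t_j(1-t_j)\}^\ell$, where $\ell>\beta+1$ is an integer. For small $c$, every sum of a subset of these bumps lies in the H\"older ball, and the sums are within uniform distance $H^{-s}$ of one another.

Remove from $A$ the points within $\alpha/(4dk)$ of a cell boundary. The remainder has measure at least $\alpha/2$, and on it the bumps are at least $ck^{-\beta}\alpha^{\ell d}$. At least $\alpha k^d/4\ge16H$ cells meet the remainder in measure at least $\alpha/(4k^d)$. The Varshamov--Gilbert bound gives at least $e^H$ subsets of these cells, any two of which differ in at least an eighth of them. The resulting densities are separated in $d_A$ by
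\[
ck^{-\beta}\alpha^{\ell d+1}\ge cH^{-s}\alpha^{s+\ell d+1}.
\]
Any $\eps'<\eps/(s+\ell d+1)$ therefore meets Definition~\ref{def:hard}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Use Example~\ref{ex:holder} for both classes, with functions of $z_1$ and H\"older orders $s_j=\kappa_j/(1-2\kappa_j)$. By \eqref{eq:threshold}, $s_1+s_2\ge1/2$. Choose $\beta_j\in(0,s_j]$ with $\beta_1+\beta_2=1/2$.

We use a nearest-neighbor form of double cross-fitting \citep{newey,mcclean}. Order the observations by the first coordinates $t_1\le\dots\le t_n$ of the $Z_i$, and let
\[
\hat D(x,y,z)=\frac1n\sum_{i=2}^{n-1}\{\one(X_i\le x)-\one(X_{i-1}\le x)\}
\{\one(Y_i\le y)-\one(Y_{i+1}\le y)\}\one(Z_i\le z).
\]
We need the Vapnik--Chervonenkis maximal inequality for orthants. For independent vectors $W_i$ of fixed dimension, not necessarily identically distributed, it states that
\[
\E\sup_t\Big|\sum_{i\le n}\{\one(W_i\le t)-P(W_i\le t)\}\Big|\le C\sqrt n.
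\]
Given the covariates, summands of $\hat D$ whose indices agree modulo three are independent. Each summand is a signed sum of four orthant indicators. Hence the expected uniform distance from $\hat D$ to its conditional mean is at most $Cn^{-1/2}$.

The conditional mean of the $i$th summand is
\[
\cov\{\one(X_i\le x),\one(Y_i\le y)\mid Z_i\}\one(Z_i\le z),
\]
up to an error of at most $C(t_i-t_{i-1})^{\beta_1}(t_{i+1}-t_i)^{\beta_2}\le C(t_{i+1}-t_{i-1})^{1/2}$. By the Cauchy--Schwarz inequality, these errors average to at most $Cn^{-1/2}$. Restoring the terms $i=1$ and $i=n$ costs at most $2/n$.

The average of the main terms is then the conditional expectation of the difference between the empirical distribution functions of $(X_i,Y_i,Z_i)$ and $(X_i',Y_i,Z_i)$. Here $X_i'$ is a conditionally independent copy of $X_i$. Jensen's inequality and the maximal inequality now give $\E\|\hat D-D_P\|_\infty\le Cn^{-1/2}$ throughout the model. The test that rejects when $\|\hat D\|_\infty>tn^{-1/2}/2$ has total error at most $4C/t$.
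\end{proof}

\subsection{Proof of Theorem~\ref{thm:common}}

\begin{proof}
\emph{Step 1. Bound the local packings.}
Let $\delta\le1$ and $f_0\in\mathcal R$. Consider a finite $\delta/2$-separated subset of $\mathcal R$ within $L^2(\mu)$ distance $\delta$ of $f_0$, of size $e^H$ with $H\ge3$. Apply Lemma~\ref{lem:prior} to the vectors $V_f=(f-f_0,f^2-f_0^2)/(2\delta)$, which lie in the unit ball of $L^2(\mu)^2$. Draw $f_1$ and $f_2$ independently from the resulting prior.

Let $P_0$ be the product of $\mu$ and two uniform signs. With bars and dots as before, put
\begin{align*}
e&=1+(x+y)\bar f+xy(f_1^2+f_2^2)/2,\\
u&=\{x\dot f+xy(f_1^2-f_2^2)/4\}/\delta,\qquad
v=\{y\dot f+xy(f_1^2-f_2^2)/4\}/\delta.
\end{align*}
These are affine in $(V_{f_1},V_{f_2})$, with linear parts of bounded norm, and $\|u\|\le2$. Exchanging $f_1$ and $f_2$ fixes $e$ and changes the signs of $u$ and $v$. With $\delta_1=\delta_2=\delta$,
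\[
\lambda_+=(1+xf_1)(1+yf_1),\qquad\lambda_-=(1+xf_2)(1+yf_1)+2xy\dot f^2,
\]
and both are at least $2/9$. Lemma~\ref{lem:compare} thus applies with $N=cH$.

Both laws are in the model, and the first satisfies $H_0$. They coincide when $f_1=f_2$. With probability at least $1/2$ we have $f_1\ne f_2$, and then the second law has $\Gamma=\|f_1-f_2\|^2/2\ge\delta^2/8$. Take $n=\lceil C\delta^{-2/\tau}\rceil$, with $C$ so large that the assumed test exists and $C_0n^{-\tau}\le\delta^2/8$. For that test,
\[
\tfrac12\cdot\tfrac34\le C_K\{n\delta^2H^{-1/2}+\sqrt n\,(n/H)^K\}.
\]
Hence $H\le C_K\max\{n^2\delta^4,n^{1+1/(2K)}\}$. Put $\gamma=4(1-\tau)/\tau$. Since $\tau\le1/2$, both $n^2\delta^4$ and $n$ are at most $C\delta^{-\gamma}$. As $K$ is arbitrary, $H\le C(\eps)\delta^{-\gamma-\eps}$ for every $\eps>0$.

\emph{Step 2. Pass to coverings and estimators.}
A maximal $\delta/2$-separated subset of a ball in $\mathcal R$ covers that ball at radius $\delta/2$. Summing the bound of Step 1 over dyadic radii proves part 1.

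The progressive mixture estimator over a net of $M$ members has Kullback--Leibler risk at most $(\log M)/n$ plus the Kullback--Leibler approximation error \citep{yang}. In this model that divergence is comparable to the squared $L^2(\mu)$ distance. Choosing $\delta=n^{-1/(2+\gamma)}$ proves part 2, since $1/(2+\gamma)=\tau/(4-2\tau)$.

\emph{Step 3. Verify optimality.}
Let $\mu$ be uniform on $[0,1]$, and let $\mathcal R$ be the H\"older ball of radius $1/3$ and order $\beta=1/\gamma\le1/4$. Its log covering number has order $\delta^{-\gamma}$, and its minimax estimation rate is $n^{-1/(2+\gamma)}$. Following \citet{robins08}, use $k$ equal bins and the second-order estimator
\[
\hat\Gamma=\frac1n\sum_iX_iY_i-\frac k{n(n-1)}\sum_{i\ne j}X_iY_j\,\one(Z_i\text{ and }Z_j\text{ share a bin}).
\]
Its bias is the inner product of the two histogram approximation errors, which is $O(k^{-2\beta})$. Its variance is $O(1/n+k/n^2)$. For $k=\lceil n^{2-2\tau}\rceil$ the root mean squared error is $O(n^{-\tau})$. This class therefore satisfies the hypothesis of the theorem when $C_0$ is large.
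\end{proof}

\end{document}
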